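# On Global Energy Shaping with Virtual Degrees of Freedom for Mechanical Systems with Indefinite Symmetric Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global energy shaping problem is studied for mechanical systems with an arbitrary degree of underactuation $k$, under two provisos. The controller may carry fully actuated virtual degrees of freedom, and the symmetric products of the inputs are assumed indefinite in every unactuated direction at every configuration. It is shown that the kinetic matching conditions are then no obstruction. Every proper, bounded below Morse solution of the potential matching conditions, with linearly controllable critical points, yields a smooth global solution of all the matching conditions with $k(k+1)/2$ virtual degrees of freedom. Consequently, global and locally exponential stabilization by energy shaping is possible if and only if the linearization is controllable and the first-order system $M\dot q=-dV+Gu$ is stabilizable in the same sense by smooth dynamic feedback. On compact configuration spaces, bracket generating inputs and nondegeneracy conditions at finitely many equilibria give almost global stabilization. The results are applied to interacting quadrotors with reversible thrust. The proof uses convex integration and gives no bound on the control effort.

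## 1. Introduction

Energy shaping stabilizes a mechanical system by converting it, through feedback, into another mechanical system whose energy is minimal at the desired equilibrium. Near the equilibrium a linear controller would do as well. The reason to solve the matching partial differential equations (PDEs) is that the new energy can certify a large region of attraction. One therefore wants to know which regions can be obtained.

Two examples show what is involved. Consider first
$$\ddot q^1=-e^{-(q^1)^2}\tanh q^2,\qquad \ddot q^2=u. \tag{1}$$
Its linearization is controllable. If accelerations are replaced by velocities, the resulting first-order system is globally stabilized by making $q^2-q^1$ decay exponentially. Yet no feedback stabilizes (1) globally. While $q^1$ increases, $(\dot q^1)^2$ can drop by at most $2\sqrt\pi$, so a fast motion cannot be stopped.

Consider next a planar aircraft,
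$$\ddot x=u_1(-\sin\theta,\cos\theta)-(0,g),\qquad \ddot\theta=u_2 .$$
Let $w$ and $\xi$ be its velocities along and across the thrust axis. Then $\dot\xi=w\dot\theta-g\sin\theta$. Both $w$ and $\dot\theta$ are actuated, and oscillating them in phase or in opposite phase pushes $\xi$ either way. This is the indefiniteness assumed in this paper. We shall see that, in its presence, the first-order system decides the global problem.

We recall what is known. Total energy shaping was developed as the method of controlled Lagrangians [5] and as interconnection and damping assignment passivity-based control (IDA-PBC) [15]. Chang [8] reduced the kinetic matching conditions of IDA-PBC to $k(k+1)(k+2)/6$ PDEs. He proved that for $k=1$ local exponential stabilization is possible exactly when the linearization is controllable; see also [9]. Local sufficient conditions for $k=2$ are given in [14]. When $k$ is large compared with the number of inputs, the equations outnumber the unknowns. The question of the largest basin of attraction was raised in [4]. Large basins have been obtained for classes of systems whose structure permits explicit solutions [1, 5, 16]. Dynamic extension is known to be unnecessary when the closed-loop Hamiltonian is unrestricted [3]. Here it must be a quadratic kinetic energy plus a potential.

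This paper makes three contributions. All hold for any $k$, assume indefiniteness, and use virtual degrees of freedom. First, a proper Morse solution of the potential matching conditions alone, bounded below and with controllable critical points, is converted into an exact global design with the same critical points (Theorem 1). Convergence of the closed loop is part of the conclusion, so no detectability hypothesis remains to be checked. Second, a necessary and sufficient condition for global stabilization by energy shaping is given (Theorem 2). Third, almost global stabilization is proved for bracket generating systems on compact manifolds, under nondegeneracy conditions at the target and at the critical points of the potential (Theorem 3).

The indefiniteness condition comes from controllability theory [7]. The use of fast motions of the actuated coordinates as controls is classical; see [6]. Our rapidly oscillating corrections follow the convex integration of Nash [13] and Gromov [11].

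## 2. Main Results

We first reduce the matching conditions to two scalar conservation laws. These are solved for small momenta and then for all momenta. The criteria for energy shaping follow in Section 2.6.

### 2.1. Notation

All data are smooth. Let $Q$ be a connected $n$-manifold without boundary, with mass metric $M$ and Levi-Civita connection $\nabla$. It may be an open workspace in a larger configuration space. The system is
$$\nabla_{\dot q}\dot q=M^{-1}(-dV+Gu),\qquad \operatorname{rank}G=m=n-k. \tag{2}$$
As in [8], we suppose given a full-rank left annihilator $G^\perp(q):T_q^*Q\to\mathbb R^k$ of $G$. Put
$$\omega=G^\perp M,\qquad f=G^\perp dV,\qquad \mathcal Y=\ker\omega=\operatorname{Im}M^{-1}G .$$
Let $B$ be the symmetric $\mathbb R^k$-valued form with $B(v,v)=(\nabla_v\omega)v$. The unactuated momentum $\xi=\omega(\dot q)$ satisfies
$$\dot\xi=B(\dot q,\dot q)-f .$$
For a section $Y$ of $\mathcal Y$ we have $B(Y,Y)=-\omega(\nabla_YY)$. Up to a constant factor, this is the symmetric product of $Y$ with itself, modulo inputs. The *indefiniteness condition* is:

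**(I)** For every $q\in Q$ and every nonzero $\eta\in\mathbb R^k$ there is $w\in\mathcal Y_q$ with $\eta\cdot B(w,w)>0$.

The *first-order system* of (2) is $M\dot q=-dV+Gu$, or equivalently $\omega(\dot q)=-f$.

An *equilibrium* is a point $c$ with $f(c)=0$. It is *controllable* if, at $c$,
$$\eta\cdot(df-\lambda\omega)\neq0\qquad\text{for all }\lambda\in\mathbb C,\ 0\ne\eta\in\mathbb C^k. \tag{3}$$
By the Hautus test, this is controllability of the linearization of (2), and also of the linearization of the first-order system. The equilibrium is *fully coupled* if $df(\mathcal Y_c)=\mathbb R^k$, which implies (3).

A *design* is a feedback that gives (2), in coordinates with $p=M\dot q$, the IDA-PBC form of [8]:
$$\dot p=-\widehat MM^{-1}\partial_q\widehat H-GK_{\rm d}G^T\widehat M^{-1}p+C(\widehat M^{-1}p,\widehat M^{-1}p,\cdot). \tag{4}$$
Here $\widehat H=\frac12p^T\widehat M^{-1}p+\widehat V$, the matrices $\widehat M$ and $K_{\rm d}$ are positive definite, and the gyroscopic tensor satisfies $C(v,v,v)=0$. The design is *global* if it is defined everywhere and $\widehat V$ is proper and bounded below.

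The *extension by $r$ virtual degrees of freedom* is the system on $Q\times\mathbb R^r$ obtained by appending $\ddot z=u'$. It has the same $k,\omega,f,B$, and it inherits (I). A design for the extension is a dynamic controller for (2).

A function is *flat* on a set if all its derivatives vanish there. A square matrix $N$ is *positive* if $\eta\cdot N\eta>0$ for $\eta\neq0$.

We record a consequence of (I) that will be used twice. Let $\mathcal M$ be open in $Q$ or in $Q\times\mathbb R^k$. Suppose given, continuously on $\mathcal M$, a vector $v\in T_qQ$ with $\omega(v)\ne0$, a nonzero $\eta\in\mathbb R^k$, and a number $\varrho\geq0$. Put
$$b=\max\{\eta\cdot B(w,w):w\in\mathcal Y,\ |w|=1\}>0 .$$
Every point has a relatively compact neighborhood, a unit section $Y(q)$ of $\mathcal Y$ and a function $\tau(q)$ such that, on the closure of the neighborhood,
$$Y\tau=0,\qquad \eta\cdot B(Y,Y)>b/2,\qquad d\tau(v+w)>0\ \text{ for } w\in\mathcal Y,\ |w|\le\varrho. \tag{5}$$
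Indeed, let $Y$ extend a maximizing vector, and let $\tau$ be a first integral of $Y$ with $d\tau=\omega(v)\cdot\omega$ at the given point. We call such a neighborhood a *chart of type* (5).

By dimension theory, every open cover of $\mathcal M$ has a subordinate locally finite family $\psi_i$ with $\sum\psi_i^2=1$, of which at most $\dim\mathcal M+1$ members are nonzero at any point.

### 2.2. Admissible Potential Functions

For a function $W$ on $Q$, let $\Sigma$ be the set of noncritical points at which $dW|_{\mathcal Y}=0$. There $dW=\eta\cdot\omega$ for a unique $\eta\neq0$. A proper Morse function $W$ that is bounded below is *admissible* if:

**(A1)** $\eta\cdot f>0$ on $\Sigma$.

**(A2)** Every critical point $c$ is an equilibrium, and $N_c=df\,S^{-1}\omega^T$ is positive, where $S$ is the Hessian of $W$ at $c$.

Condition (A1) is the control Lyapunov condition for the first-order system. Admissibility survives $C^1$-small perturbations with compact support away from the critical points.

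The potential matching conditions $G^\perp(dV-\widehat MM^{-1}dW)=0$ say that
$$f=\omega(\widehat g^{-1}dW),\qquad \widehat g=M\widehat M^{-1}M. \tag{6}$$
They imply (A1) and (A2), with the symmetric matrix $N_c=\omega\widehat g^{-1}\omega^T$.

The next lemma is in the spirit of the uniting of control Lyapunov functions [2].

**Lemma 1.** *Let $c$ be a critical point of an admissible $W$. Each of the following can be achieved by changing $W$ arbitrarily near $c$, keeping admissibility, the critical points and their indices.*

*(a) $W$ coincides near $c$ with any given function that has the same 2-jet at $c$.*

*(b) $N_c$ is symmetric, provided $c$ is a controllable minimum or is fully coupled.*

*Proof.* Center coordinates at $c$. Let $\mathcal K$ be a compact set of invertible symmetric matrices $S$ for which $df\,S^{-1}\omega^T$ is positive. Suppose $0<|q|<\delta$ and $|dW'(q)-Sq|\le\delta|q|$ for some $S\in\mathcal K$. For small $\delta$, the point $q$ is not critical for $W'$. If $dW'(q)=\eta\cdot\omega$, then
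$$\eta\cdot f(q)=\eta\cdot df\,S^{-1}\omega^T\eta+O(\delta|\eta|^2)>0 .$$
Cutting off the difference of the two functions at a small scale now proves (a).

For (b), it suffices to join the Hessian $S_0$, through matrices $S_\lambda$ as above, to an $S_1$ for which $df\,S_1^{-1}\omega^T$ is symmetric. One then adds $\frac12q^T(S_{\lambda(|q|)}-S_0)q$, where $\lambda=1$ near $0$, $\lambda$ has small support, and $|t\lambda'(t)|$ is small.

At a controllable minimum, use pole placement as in [8, Lemma 5]. Choose $A=TDT^{-1}$ with $\omega A=df$ and $D$ positive diagonal, and set $S_\lambda^{-1}=(1-\lambda)S_0^{-1}+\lambda TT^T$.

At a fully coupled point, $(df,\omega)$ maps onto $\mathbb R^{2k}$. Choose a path of invertible $T_\lambda$ with
$$T_0=I,\qquad \omega T_\lambda=\omega,\qquad df\,T_\lambda=\big((1-\lambda)N_c+\lambda I\big)N_c^{-1}df,$$
and set $S_\lambda^{-1}=T_\lambda S_0^{-1}T_\lambda^T$. ∎

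### 2.3. Matching Conditions as Conservation Laws

A *pair* consists of a function $F(q,\xi)$, even in $\xi\in\mathbb R^k$, and a map $v(q,\xi)\in T_qQ$, odd in $\xi$, with $\omega(v)=\xi$. For a fixed sign $s=\pm1$, define a vector field, a *defect*, and a linear form on $\mathcal Y$ by
$$X_v=\big(v,\;B(v,v)-sf\big),\qquad e=X_vF,\qquad \gamma(w)=F_qw+2F_\xi\cdot B(v,w).$$
The field $X_v$ is the dynamics under the constraint $\dot q=v$, for the potential $sV$. For $w\in\mathcal Y$,
$$X_{v+w}F=e+\gamma(w)+F_\xi\cdot B(w,w). \tag{7}$$
The reflection $\iota(q,\xi)=(q,-\xi)$ reverses $X_v$. The defect is odd and $\gamma$ is even.

The pair is *exact* if $e=0$. A *singular arc* is a nonconstant arc of an orbit of $X_v$ in $\{\xi\ne0\}$ along which $\gamma=0$. We identify $\mathcal Y$ with its dual by $M$.

The following lemma restates the matching conditions of [8]. A similar parametrization is used in [10].

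**Lemma 2.** *Suppose that $K=\widehat V(q)+\frac12\xi^T\mu(q)\xi$ and $v=Z(q)\xi$ form an exact pair for $s=1$, with $\mu\succ0$. Put $y=\dot q-Z\xi\in\mathcal Y$. Then there is a design with $\widehat H=K+\frac12|y|^2$ and $\dot{\widehat H}=-|y|^2$. Its closed loop satisfies*
$$D_ty=-\gamma-K_\xi\cdot B(y,\cdot)-y, \tag{8}$$
*where $D_t$ is the covariant derivative projected orthogonally onto $\mathcal Y$.*

*Proof.* The quantity $D_ty$ equals $M^{-1}Gu$ plus terms of degrees zero and two in $\dot q$. Thus (8) defines a feedback, and (7) gives $\dot{\widehat H}=-|y|^2$. The force $-My$ is the damping term in (4), with $K_{\rm d}=(G^TM^{-1}G)^{-1}$.

Subtract the first two terms of (4) from the closed-loop value of $\dot p$. The remainder $\Theta$ has only terms of degrees zero and two in $p$. The energy identity gives $\widehat M^{-1}p\cdot\Theta=0$. Hence the term of degree zero vanishes, and the quadratic term is gyroscopic. ∎

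Let $\mathbb S\cong\mathbb R^{k(k+1)/2}$ be the space of symmetric $k\times k$ matrices. Its points $P$ will be the virtual coordinates. Consider a function $\Phi(q,P)$ and linear maps $Z(q,P):\mathbb R^k\to T_qQ$ such that
$$\omega Z=I,\qquad \Phi_P\succ0,\qquad \Phi_{PP}\prec0. \tag{9}$$
For each sign $s$ they define the pair
$$F_s=\Phi(q,s\xi\xi^T),\qquad v_s=Z(q,s\xi\xi^T)\xi. \tag{10}$$
These pairs need not be polynomial in $\xi$. The next lemma restores the mechanical form.

**Lemma 3.** *Suppose that both pairs (10) are exact. Then the extension $Q\times\mathbb S$ satisfies the hypothesis of Lemma 2 with*
$$K=\Phi+\langle\Phi_P,\xi\xi^T-P\rangle,\qquad \widehat V=\Phi-\langle\Phi_P,P\rangle,\qquad \mu=2\Phi_P, \tag{11}$$
*and a velocity $(Z\xi,\Lambda\xi)$ for some smooth $\Lambda(q,P):\mathbb R^k\to\mathbb S$.*

*Proof.* Write
$$K_qZ\xi+K_\xi\cdot\big(B(Z\xi,Z\xi)-f\big)=R_l\xi_l+R_{ijl}\xi_i\xi_j\xi_l, \tag{12}$$
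with summation over repeated indices. We have $K_P=\Phi_{PP}(\xi\xi^T-P)$, and $\Phi_{PP}$ is invertible. It therefore suffices to express (12) as a combination of the terms $(\xi_i\xi_j-P_{ij})\xi_l$, with coefficients smooth in $(q,P)$.

Modulo these terms, (12) equals $\rho\cdot\xi$, where $\rho_l=R_l+R_{ijl}P_{ij}$. Substitution gives
$$\rho(q,s\xi\xi^T)\cdot\xi=\Phi_qv_s+\xi^T\mu\big(sB(v_s,v_s)-f\big)=X_{v_s}F_s, \tag{13}$$
which is zero by hypothesis. Let $\mathcal N$ be the module generated by the vectors $P_{ij}\mathbf e_l-P_{il}\mathbf e_j$. Since
$$P_{ij}\xi_l-P_{il}\xi_j=(P_{ij}-\xi_i\xi_j)\xi_l-(P_{il}-\xi_i\xi_l)\xi_j,$$
it remains to prove that $\rho\in\mathcal N$ over the smooth functions.

We use Malgrange's theorem [12, Ch. VI]: a smooth vector function belongs to a module generated by finitely many analytic vector functions if this holds for its Taylor series at every point. There are three cases.

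If $\operatorname{rank}P\geq2$, the generators span $\mathbb R^k$. Indeed, every row of $P$ would be a multiple of any nonzero vector orthogonal to them.

If $\operatorname{rank}P=1$, say with $P_{11}\ne0$, then locally $\rho\equiv\rho_0\mathbf e_1$ modulo $\mathcal N$. By (13), $\rho_0$ vanishes on the manifold of rank-one matrices. This manifold has the regular defining functions $P_{11}P_{ij}-P_{1i}P_{1j}$, $2\le i\le j$, and their products with $\mathbf e_1$ lie in $\mathcal N$.

If $P=0$, consider a monomial $P_{i_1j_1}\cdots P_{i_aj_a}\mathbf e_l$. Modulo $\mathcal N$, the index $l$ can be exchanged with any other index. The class of the monomial thus depends only on its multiset of indices. Hence, over the polynomials, $\mathcal N$ is the kernel of the substitution $P_{ij}\mapsto\xi_i\xi_j$, $\mathbf e_l\mapsto\xi_l$. By (13), each homogeneous Taylor term of $\rho$ lies in this kernel.

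A partition of unity in $q$ completes the proof. ∎

The two pairs (10) can be altered independently. Let $\zeta(P)$ be a cutoff, homogeneous of degree zero, equal to one on the cone $\{s\xi\xi^T:\xi\ne0\}$ and supported near it. On its support, let $\pm\xi(P)$ be the leading eigenvector of $sP$, with $|\xi|^2$ equal to the eigenvalue. A change $(h,w)$ of $(F_s,v_s)$ that is flat on $\{\xi=0\}$ is induced by
$$\delta\Phi=\zeta\,h(q,\xi),\qquad \delta Z=\zeta\,w(q,\xi)\,\xi^T/|\xi|^2,\qquad \xi=\xi(P). \tag{14}$$
These changes are smooth, are flat on $\{P=0\}$, and do not affect the other pair.

### 2.4. Matching for Small Momenta

**Lemma 4.** *Let $c$ be a controllable equilibrium. Suppose that $(c,0)$ is a nondegenerate critical point of $F$ and that $e$ vanishes to third order there. Let $L$ and $\gamma_1$ be the linear parts of $X_v$ and $\gamma$.*

*(a) $\ker\gamma_1$ contains no nonzero $L$-invariant subspace.*

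*(b) The pair can be changed, keeping the 2-jet of $F$ and the 1-jet of $v$, so that $e$ is flat at $(c,0)$.*

*Proof.* (a) We have $L(q,\xi)=(Z\xi,-s\,df\,q)$ with $\omega Z=I$. By (3) and the Hautus test, $L$ is controllable from the input space $\mathcal Y_c\times0$, for either sign $s$. With respect to the Hessian of $F$, the map $L$ is skew and $\ker\gamma_1$ is the orthogonal complement of the input space. The orthogonal complement of an invariant subspace of $\ker\gamma_1$ is therefore invariant and contains the input space. So it is the whole space.

(b) Add to $F$ a homogeneous polynomial $h$ of degree $j\geq3$. Add to $v$ a section $w$ of $\mathcal Y$ whose components in a frame have degree $j-1$. To leading order, $e$ changes by $Lh+\gamma_1(w)$.

Every homogeneous polynomial of degree $j$ has this form. Indeed, a symmetric tensor $T$ annihilating all of them lies in $\operatorname{Sym}^j(\ker\gamma_1)$ and is invariant under $e^{tL}$. The smallest subspace whose symmetric power contains $T$ is then invariant, so $T=0$ by (a).

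Since $e$ is odd, $h$ may be taken even and $w$ odd. Induction on $j$ and Borel's lemma finish the proof. ∎

**Lemma 5.** *Let a pair be defined near $\{\xi=0\}$ over an open subset of $Q$, and put $W=F(\cdot,0)$. Assume that $f\neq0$ on $\Sigma$. Assume that every critical point $c$ of $W$ satisfies the hypotheses of Lemma 4, with $e$ flat at $(c,0)$. Then there is an exact pair $(F+h,v+w)$ near $\{\xi=0\}$, with $h$ and $w$ flat at each $(c,0)$. Moreover:*

*(a) If $e$ is flat on $\{\xi=0\}$, so are $h$ and $w$.*

*(b) $w$ vanishes near every point of $\{\xi\neq0\}$ at which the new $\gamma$ vanishes.*

*(c) Suppose that $e=0$ near each $(c,0)$, that $e=O(|\xi|^3)$, and that its cubic part vanishes on $\Sigma$. Then $h=O(|\xi|^4)$, and its quartic part can be made smaller than any positive continuous function of $q$.*

*Proof.* Use polar coordinates to replace each $(c,0)$ by a boundary sphere. Let $r$ be an even function that equals the radius near the spheres and is positive elsewhere. Then $X_v$ lifts to a smooth field tangent to the spheres, and $\gamma/r$ is smooth. Functions flat on the spheres correspond to functions flat at the points $(c,0)$. Let $\mathcal Z$ be the preimage of $\{\xi=0\}$, spheres included, and put $\mathcal A=\mathcal Z\cap\{\gamma/r=0\}$.

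We claim that each $x_0\in\mathcal A$ has a small flow box, with time coordinate $t$, such that:

- both ends of the box avoid $\mathcal A$;
- the part of $\mathcal Z$ off the spheres meets the box only in $\{t=0\}$.

If $x_0\in\Sigma\times0$, take $\{t=0\}=\{\xi\cdot f=0\}$. This is transversal because $X_v(\xi\cdot f)=-s|f|^2$ at $x_0$.

If $x_0$ lies on a sphere, its orbit comes from the linear flow of $L$. By Lemma 4(a) and analyticity, the orbit meets $\mathcal A$ at isolated times, which gives the first property. The second is an issue only when $x_0$ is a direction $(q_0,0)$. Then $df\,q_0\neq0$ by Lemma 4(a), and we take $\{t=0\}=\{\xi\cdot df\,q_0/r=0\}$. This proves the claim.

Choose locally finitely many such boxes and functions $\chi_i\geq0$ supported in their middle parts, with $\sum\chi_i\le1$ and with equality near $\mathcal A$. Set
$$h=-\sum_i\beta_i(t)\int_0^t\chi_ie\,dt',$$
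where $\beta_i$ cuts off at the ends of the $i$th box. Replace $h$ by its even part. The new defect $e'=e+X_vh$ vanishes near $\mathcal A$. The function $h$ is flat on the spheres and vanishes to second order on $\mathcal Z$.

Now seek $w=\sigma\gamma/r$. After division by $r$, the vanishing of (7) is a quadratic equation for $\sigma$ with smooth coefficients. On $\mathcal Z$, its constant term $e'/r$ is zero and its linear coefficient is $|\gamma/r|^2$. The implicit function theorem gives a smooth odd solution near $\mathcal Z\setminus\mathcal A$. It extends by zero near $\mathcal A$, and it is flat wherever $e'$ is.

If $e$ is flat on $\mathcal Z$, the second property of the boxes shows that $h$ is too. This proves (a). Property (b) holds after shrinking the neighborhood, because the new $\gamma/r$ is nonzero on $\mathcal Z\setminus\mathcal A$.

In case (c), the boxes at the spheres can be chosen to contribute nothing. The quartic part of $h$ is then $(\sum\chi_i)(q,0)\,h_4$, where $h_4$ vanishes on $f^\perp$ and $f\cdot\partial_\xi h_4$ is $s$ times the cubic part of $e$. Thus $h_4=0$ on $\Sigma$, and it suffices to keep the boxes close to $\Sigma$. ∎

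**Lemma 6.** *Assume (I). Let $O\subset\{\xi\ne0\}$ be open and $\iota$-invariant, with $F_\xi\neq0$ on $O$. After a perturbation of $v$ that is flat on the complement of $O$, the following hold.*

*(a) $(F,v)$ has no singular arc in $O$.*

*(b) Neither has $(\tilde F,v)$, for any local solution of $X_v\tilde F=0$ with $\tilde F_\xi\ne0$.*

*Proof.* Put $d=n+k$ and $x=(q,\xi)$. Locally write $v=Z(q)\xi+\sum w^a(x)Y_a(q)$ in a frame of $\mathcal Y$, and let $\mathcal H(x,p,w)=p\cdot X_v$. On a singular arc in (b), the covector $p=d\tilde F$ satisfies $\mathcal H_w=0$. Differentiating $X_v\tilde F=0$ then gives $\dot p=-\mathcal H_x$.

By (I), one of the fields $Y=Y_a$ or $Y_a+Y_b$ has $p_\xi\cdot B(Y,Y)\neq0$. The $j$th time derivative of $\mathcal H_w(Y)$ is a function of $p$ and of the $j$-jet of $w$. Its term of highest order is
$$2p_\xi\cdot B\big(D^jw(X_v,\dots,X_v),Y\big),$$
and $X_v\neq0$. The vanishing of these derivatives for $0\le j\le2d$ therefore gives $2d+1$ independent equations.

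The variable $p$ has only $d$ components. So the offending $2d$-jets are covered by smooth images of countably many manifolds, whose dimension is $d+1$ less than that of the jet space. By Thom's transversality theorem on $O/\iota$, a generic $w$ avoids them. The same argument with $p=dF$ prescribed proves (a). A perturbation that is small enough in the Whitney topology of $O$ extends flatly by zero. ∎

The concavity in (9) imposes a sign condition, which we now identify. Write
$$F=W+\tfrac12\xi^T\mu\xi+F_4+O(|\xi|^6),\qquad v=Z\xi+O(|\xi|^3),$$
and take $s=1$. The linear part of $e$ vanishes if and only if
$$dW\circ Z=\mu f. \tag{15}$$
On $\Sigma$, the cubic part vanishes if and only if
$$f\cdot\partial_\xi F_4=E(\xi):=\tfrac12\xi^T(\partial_{Z\xi}\mu)\xi+\xi^T\mu B(Z\xi,Z\xi). \tag{16}$$
In particular $4F_4(f)=E(f)$, and concavity forces this number to be negative.

Put $U=Zf$. By (15), $UW=f^T\mu f$, and $\mu f=\eta$ on $\Sigma$. Hence, on $\Sigma$,
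$$E(f)=J:=\tfrac12U(UW)+\eta\cdot\big(B(U,U)-Uf\big). \tag{17}$$

**Lemma 7.** *Assume (I). Let $W$ be admissible and let $U$ be a vector field with $\omega(U)=f$. Suppose that $J<0$ on $\Sigma$ near the critical points. Then $W$ and $U$ can be changed away from the critical points so that $J<0$ on all of $\Sigma$. Admissibility, the critical points and the identity $\omega(U)=f$ are kept.*

*Proof.* Extend $\eta$ to $Q$ by composing $dW$ with a fixed right inverse of $\omega$. The open set $\mathcal M=\{\eta\cdot f>0\}$ contains $\Sigma$ and no critical point. The set $\Sigma\cap\{J\geq0\}$ is closed in $Q$. Choose a function $a$ supported in $\mathcal M$ with $a^2>J$ on this set.

Take charts of type (5) for $v=U$, the covector $-\eta$, and $\varrho=2(n+1)|a|/\sqrt b$. With a subordinate family $\psi_i$, put
$$\alpha_i=\psi_ia\sqrt{2/|\eta\cdot B(Y_i,Y_i)|}.$$
Then $\sum|\alpha_i|\le\varrho$. We treat the charts in turn. After the $i$th step, the current $W,U,\eta$ will satisfy
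$$\eta\cdot f>0,\qquad J+\tfrac12\sum_{j>i}\alpha_j^2\,\eta\cdot B(Y_j,Y_j)<0\qquad\text{on }\Sigma. \tag{18}$$
This holds initially.

For one step, drop the index and extend the current $\eta$ as above. Put $\vartheta=\tau/\varepsilon$ and $\lambda=U\tau$, which is positive by (5). Define
$$U'=U+\alpha\cos\vartheta\,Y,\qquad W'=W-\varepsilon\frac{\alpha\,YW}{\lambda}\sin\vartheta+\varepsilon^2h(q,\vartheta),$$
with $h$ periodic in $\vartheta$. Since $Y\tau=0$, we obtain
$$U'(U'W')=U(UW)+\alpha\cos\vartheta\,Y(UW)+\lambda g_\vartheta+\lambda^2h_{\vartheta\vartheta}+O(\varepsilon),$$
where $g=-\sin\vartheta\,U'(\alpha YW/\lambda)$. All the new terms of order one have mean zero in $\vartheta$. Choose $h$, supported in $\operatorname{supp}\alpha$, to cancel the whole oscillating part of (17). Then
$$\tfrac12U'(U'W')+\eta\cdot\big(B(U',U')-U'f\big)=J+\tfrac12\alpha^2\,\eta\cdot B(Y,Y)+O(\varepsilon).$$

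Next, $dW'=dW-(\alpha YW/\lambda)\cos\vartheta\,d\tau+O(\varepsilon)$, so $YW'=YW+O(\varepsilon)$. At a point where $dW'|_{\mathcal Y}=0$ we therefore have $YW=O(\varepsilon)$, and hence $dW'=dW+O(\varepsilon)$. As $\varepsilon\to0$, such points of the compact set $\operatorname{supp}\alpha$ approach the old $\Sigma$, and their covectors approach the old $\eta$. For small $\varepsilon$ they are noncritical and satisfy (18).

The steps are locally finite, and the total change of $W$ can be kept below one. In the end (18) is the assertion. ∎

**Lemma 8.** *Assume (I). Let $W$ be admissible, with every critical point controllable and every $N_c$ symmetric. Then there are $\Phi$ and $Z$ on $Q\times\mathbb S$, satisfying (9), such that:*

- *$\Phi(\cdot,0)$ is Morse, with the critical points and indices of $W$;*
- *the function $\widehat V$ in (11) is proper and bounded below;*
- *both pairs (10) are exact near $\{\xi=0\}$ and have no singular arcs.*

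*Proof.* Call a quartic form *concave* if it equals $\mathcal Q(\xi\xi^T)$ for a negative definite quadratic form $\mathcal Q$ on $\mathbb S$. Such quartics form an open convex cone.

*Step 1: the critical points.* At a critical point $c$, put $\mu=N_c^{-1}$ and $Z=S^{-1}df^T\mu$. Then $\omega Z=I$, and we extend $Z$ as a right inverse of $\omega$. The defect of $(W+\frac12\xi^T\mu\xi,\,Z\xi)$ for $s=1$ vanishes to third order at $(c,0)$. Lemmas 4 and 5 give an exact germ $(F^c,v^c)$ with the same leading terms. The hypothesis $f\ne0$ on $\Sigma$ follows from the estimate in the proof of Lemma 1.

Replace $F^c$ by $F^c-C(F^c-W(c))^2$. Since $(\xi^T\mu\xi)^2=\operatorname{tr}(\mu P\mu P)$ for $P=\xi\xi^T$, a large $C$ makes $F^c_4$ concave near $c$.

By Lemma 1(a), arrange that $W=F^c(\cdot,0)$ near $c$. Choose $U$ with $\omega(U)=f$ and $U=Z^cf$ near each $c$, where $Z^c\xi$ is the part of $v^c$ linear in $\xi$. There $J=4F^c_4(f)<0$ on $\Sigma$. By Lemma 7, we may assume that $J<0$ on all of $\Sigma$.

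*Step 2: the sign $s=1$.* We seek $\mu\succ0$ and $Z$ with $\omega Z=I$, satisfying (15), and with $Zf=U$ near $\Sigma$. These conditions are convex, so it suffices to meet them locally.

- Near a critical point, use the germ.
- Near a point of $\Sigma$, choose $Z$ first. Then (15) has a smooth positive definite solution $\mu$, because $UW>0$.
- Elsewhere, take $\mu=I$ and adjust $Z$ along $\mathcal Y$.

Next we seek a concave $F_4$ satisfying (16) on $\Sigma$ and equal to $F_4^c$ near $c$. These conditions are also convex, and only points of $\Sigma$ need attention. There, rotate $\mathbb R^k$ so that $f$ lies along the first axis, and split $P$ into $P_{11}$, a column $P_{*1}$ and a block $P'$. Let $\mathcal Q_0$ represent any solution of (16). By (17), it is negative on the $P_{11}$-axis. The form
$$\mathcal Q_0-C_1\big(|P_{*1}|^2-P_{11}\operatorname{tr}P'\big)-C_2|P'|^2$$
represents another solution. It is negative definite for $C_2\gg C_1\gg1$.

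Form the pair $(W+\frac12\xi^T\mu\xi+F_4,\,Z\xi)$. Add the higher-order terms of the germs with cutoffs in $q$. Lemma 5(c) gives an exact pair near $\{\xi=0\}$ whose quartic part is still concave.

*Step 3: both signs.* By Schwarz's theorem [17], a smooth function of $(q,\xi)$ that is even in $\xi$ is a smooth function of $(q,\xi\xi^T)$. An odd map is a combination of the $\xi_i$ with even coefficients. So our pair has the form $(F_+,v_+)$ in (10) near $P=0$. Adding to $\Phi$ a quadratic form in $P$ that vanishes on rank-one matrices, we obtain $\Phi_{PP}(q,0)\prec0$. By convexity this can be done smoothly in $q$.

Formula (13) shows that the Taylor terms in $\xi$ of the two defects agree up to sign. Thus the defect for $s=-1$ is flat on $\{\xi=0\}$.

For each sign, perturb $v_s$ as in Lemma 6(b), apply Lemma 5, and transfer the changes by (14). Both pairs are now exact near $\{\xi=0\}$. By Lemmas 5(b) and 6(b), they have no singular arcs there.

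*Step 4: all $P$.* Near $P=0$, use $\mu=2\Phi_P$ as a coordinate. Then $\widehat V_\mu=-P/2$ and $\widehat V_{\mu\mu}\succ0$. The minimum $W(q)$ is attained at $\mu_0=2\Phi_P(q,0)$. On the positive definite matrices, put
$$D=|\mu-\mu_0|^2+\operatorname{tr}(\mu_0^{-1}\mu)-\log\det(\mu_0^{-1}\mu)-k .$$
Locally in $q$, replace $\widehat V$ by $W+\chi(D)(\widehat V-W)+C\theta(D)$. Here $\chi=1$ on $[0,2\delta]$ and $\chi=0$ beyond $3\delta$, while $\theta$ is convex, zero on $[0,\delta]$ and strictly increasing afterwards. For small $\delta$ and large $C$, the Hessian in $\mu$ is positive definite. Patch these extensions by a partition of unity in $q$.

The result is proper and at least $W$. It grows superlinearly in $\mu$ and tends to infinity at the singular matrices. Hence
$$\Phi(q,P)=\min_{\mu\succ0}\big(\widehat V(q,\mu)+\tfrac12\langle\mu,P\rangle\big)$$
is smooth on $Q\times\mathbb S$, satisfies (9), and agrees with the old $\Phi$ near $P=0$. Extend $Z$ as a right inverse of $\omega$.

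Finally, take a closed symmetric neighborhood of $\{\xi=0\}$ inside the region where the pairs are those of Step 3. Apply Lemma 6(a) on its complement, and transfer the changes by (14). ∎

### 2.5. Matching for All Momenta

**Lemma 9.** *Assume (I). Let $(F,v)$ be a pair on $Q\times\mathbb R^k$ that is exact near $\{\xi=0\}$, has no singular arcs, and satisfies $F_\xi\neq0$ for $\xi\ne0$. Then there is an exact pair $(F',v')$ with the following properties.*

*(a) It equals $(F,v)$ near $\{\xi=0\}$.*

*(b) $F'-F$ and its $\xi$-derivatives up to order two are smaller than any prescribed positive continuous function on $\{\xi\neq0\}$.*

*(c) No maximal orbit of $X_{v'}$ in $\{\xi\neq0\}$ is singular throughout.*

*Proof. Preparation.* Let $\chi$ be an even function that equals one on $\operatorname{supp}e$ and vanishes near $\{\xi=0\}$. With $a=(\chi-e)/2$,
$$e+a^2-a^2\circ\iota=0. \tag{19}$$
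Take $\eta=F_\xi$ and an even function $\varrho\geq1+4(n+k+1)|a|/\sqrt b$. Cover $\operatorname{supp}a$ by charts of type (5), locally finite in $Q\times\mathbb R^k$, each disjoint from its mirror image. Call $v'$ *allowed* if $|v'-v|\le\varrho$.

In a chart, use coordinates $(\tau,x)$, where $x$ includes $\xi$. The orbits of all allowed fields are graphs over $\tau$ with uniformly bounded slope. Around any point we can therefore choose a small neighborhood, called a *core*, and a short slab $\tau_1\le\tau\le\tau_2$ just above it, called its *window*. We choose them so that every graph of that slope starting in the core crosses the window within a fixed compact subset of the chart. Write $a^2=\sum a_i^2$, with each $a_i=\psi_ia$ supported in a core.

Choose an even continuous function $\lambda>0$ on $\{\xi\ne0\}$ so large that, for every allowed field:

- $\lambda$ bounds its speed in a fixed complete metric on $\{\xi\neq0\}$;
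- $\int\lambda\,dt\geq1$ along every crossing of one of the chosen windows.

We shall maintain the property
$$\int\lambda\,dt<1\quad\text{on every compact singular arc.} \tag{20}$$

The $i$th step adds exactly $a_i^2$ to the defect. It is copied to the mirror chart, where it subtracts $a_i^2\circ\iota$. By (19), the final pair is exact.

*One step.* Let $(F,v)$ denote the current pair. Put $\vartheta=\tau/\varepsilon$ and
$$v_\varepsilon=v+\alpha\cos\vartheta\,Y,\qquad \alpha=a_i\sqrt{2/\big(F_\xi\cdot B(Y,Y)\big)} .$$
By (7),
$$X_{v_\varepsilon}F=e+a_i^2+\alpha\gamma(Y)\cos\vartheta+a_i^2\cos2\vartheta .$$
Define
$$g=-\frac{\alpha\gamma(Y)\sin\vartheta+\frac12a_i^2\sin2\vartheta}{d\tau(v)} .$$
Since $Y\tau=0$,
$$X_{v_\varepsilon}(F+\varepsilon g)=e+a_i^2+\varepsilon r(\tau,x,\vartheta),$$
where $r$ is smooth, periodic in $\vartheta$, and supported in the core.

Solve $X_{v_\varepsilon}h=-\varepsilon r$ with $h=0$ below the core. The orbit equation for $dx/d\tau$ depends on $\varepsilon$ only through $\tau/\varepsilon$. By Gronwall's inequality, every $x$-derivative of its flow is bounded uniformly in $\varepsilon$. Thus $h$ and all its $x$-derivatives are $O(\varepsilon)$. The equation for $h$ shows that $h_\tau=O(\varepsilon)$ as well.

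In the window, $v_\varepsilon=v$, and $h$ is supported on a fixed compact family of orbits of $X_v$. By (20), each of these meets $\{\gamma\ne0\}$. Hence there is a smooth $\kappa\geq0$, independent of $\varepsilon$, whose integral along each of them is at least one. It can be taken compactly supported in the part of the open window where $\gamma\neq0$.

Let $\beta_0$ be a cutoff equal to one near $0$ and to zero beyond $1/2$. Put
$$\beta=\beta_0\Big(\int\kappa\,dt\Big),\qquad F'=F+\varepsilon g+\beta h,$$
where the integral is taken along the orbit from the level $\tau_1$. Then $F'-F$ has compact support in the chart, and
$$X_{v_\varepsilon}F'=e+a_i^2+h\,X_v\beta .$$
The last term is $O(\varepsilon)$ and is supported in $\operatorname{supp}\kappa$, where $|\gamma|$ is bounded below. By (7) and the implicit function theorem, it is removed exactly by taking $v'=v_\varepsilon+\sigma\gamma$. The function $\sigma$ is smooth, is $O(\varepsilon)$, and is supported in $\operatorname{supp}\kappa$.

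*Preservation of the hypotheses.* The phase $\tau$ is independent of $\xi$. So $F'-F$ and its $\xi$-derivatives are $O(\varepsilon)$. Choosing the successive values of $\varepsilon$ small gives (b) and preserves $F_\xi\cdot B(Y,Y)>b/2$ in all charts.

It follows that $|\alpha|\le2|a|/\sqrt b$. At most $2(n+k+1)$ amplitudes, mirror images included, are nonzero at any point. The corrections $\sigma\gamma$ can be given total size below one. Thus all the fields are allowed.

Suppose that (20) fails along a sequence $\varepsilon\to0$. Then there are singular arcs with $\int\lambda\,dt=1$ that meet the modified region. They have length at most one, so they stay in a compact set. Their durations are bounded above and away from zero. A subsequence converges uniformly to a curve with $\int\lambda\,dt=1$.

In the chart,
$$\gamma'(Y)=\gamma(Y)+2\alpha\cos\vartheta\,F_\xi\cdot B(Y,Y)+O(\varepsilon).$$
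The phase $\vartheta$ runs through a period in time $O(\varepsilon)$. Therefore $\alpha$, and likewise its mirror image, vanishes on the limit curve. Both $v'-v$ and $\gamma'-\gamma$ are $O(|\alpha|+\varepsilon)$ in the chart. The limit is thus a singular arc of the preceding pair, contradicting (20).

The steps are locally finite. So the final pair is smooth and satisfies (a) and (20). A maximal orbit in $\{\xi\ne0\}$ has $\int\lambda\,dt=\infty$: otherwise it would stay in a compact set, hence exist for all time, with $\lambda$ bounded below. This proves (c). ∎

### 2.6. Criteria for Global Energy Shaping

**Theorem 1.** *Assume (I). Let $W$ be a proper Morse function, bounded below, that satisfies the potential matching conditions for some $\widehat M\succ0$. More generally, let $W$ be admissible with every $N_c$ symmetric. Suppose that its critical points are controllable. Then the extension by $k(k+1)/2$ virtual degrees of freedom has a global design with the following properties.*

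1. *$\widehat V$ is Morse. Its critical points are the points $(c,0)$ with $c$ critical for $W$, and the indices agree.*
2. *Every closed-loop trajectory converges to rest at one of these points.*
3. *The local minima are exponentially stable, and almost every trajectory converges to one of them.*

*Proof.* Take $\Phi$ and $Z$ from Lemma 8. Apply Lemma 9 to both pairs (10), and transfer the changes by (14). By Lemma 9(b), we can preserve (9) and change $\widehat V$ by less than one. Lemmas 3 and 2 then give a global design.

Since $\widehat V_P=-\Phi_{PP}P$, the critical points lie in $\{P=0\}$. There the Hessian is $\Phi_{qq}\oplus(-\Phi_{PP})$. This proves statement 1.

The energy $\widehat H$ is proper, bounded below and nonincreasing. By LaSalle's principle, every limit set consists of complete motions with $y\equiv0$. On such a motion, (8) shows that the form $\gamma$ of the extended system vanishes. Its virtual part is $K_P$, so $P=\xi\xi^T$. At such points $K_q=\partial_qF_+$ and $K_\xi=\partial_\xi F_+$. Hence $(q,\xi)$ follows $X_{v_+}$, and the form $\gamma$ of $(F_+,v_+)$ vanishes along it.

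Lemma 9(c) forces $\xi\equiv0$. The motion is therefore at rest, necessarily at a critical point of $\widehat V$. These points are isolated and limit sets are connected, which proves statement 2.

At a local minimum, apply the same reasoning to the linearized closed loop. A solution with $y\equiv0$ has $P\equiv0$ and projects to an orbit of $L$ in $\ker\gamma_1$. It is zero by Lemma 4(a). Thus the linearization is asymptotically stable.

At any other critical point, the linearized closed loop is $\widehat g\ddot x+D\dot x+\widehat Sx=0$, with $D=D^T\succeq0$ and with $\widehat S$ having a negative eigenvalue. The least eigenvalue of $\nu^2\widehat g+\nu D+\widehat S$ vanishes for some $\nu>0$, so the linearization has a positive eigenvalue. By the center-stable manifold theorem, the states converging to this point form a null set. There are only countably many critical points, and statement 3 follows. ∎

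#### 2.6.1. Global stabilization

**Theorem 2.** *Assume (I), and let $q_*$ be an equilibrium. The following are equivalent.*

*(i) Some extension of (2) has a global design for which the only critical point of $\widehat V$ is a nondegenerate minimum at $(q_*,0)$, and rest at this point is globally asymptotically and locally exponentially stable.*

*(ii) The equilibrium $q_*$ is controllable. In addition, for some $r_0\geq0$, a smooth feedback $u=u(q,z)$, $\dot z=u'(q,z)$, $z\in\mathbb R^{r_0}$, makes $(q_*,0)$ globally asymptotically and locally exponentially stable for the first-order system.*

*If (ii) holds, then $r_0+k(k+1)/2$ virtual degrees of freedom suffice. The implication (i)$\Rightarrow$(ii) does not use (I).*

*Proof.* Assume (i). By (6), the negative gradient flow of $\widehat V$ for the metric $\widehat g$ is a closed loop of the extended first-order system. It has the required stability. If (3) failed, the linearization of the extension would contain the uncontrolled equation $\ddot\sigma=-\lambda\sigma$, with $\sigma=\eta\cdot\omega(q)$. This is not asymptotically stable for any $\lambda\in\mathbb C$.

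Assume (ii), and absorb the $r_0$ coordinates into $Q$. Let $-U$ be the stabilized vector field and $\varphi_t$ its flow, so that $\omega(U)=f$. Choose a function $\ell$ that is positive except for a nondegenerate zero minimum at $q_*$. Require also that $\ell\geq|U|$ outside a compact set, for some complete metric. Put
$$W(q)=\int_0^\infty\ell(\varphi_tq)\,dt .$$
The derivatives of $\varphi_t$ decay exponentially, locally uniformly in $q$, so $W$ is smooth. It is proper, because it dominates the distance to that compact set.

We have $UW=\ell$. This gives (A1) and shows that $q_*$ is the only critical point. There the Hessian $S\succ0$ and the matrix $A=DU$ satisfy $SA+A^TS\succ0$. Hence $N_{q_*}=\omega AS^{-1}\omega^T$ is positive. Now apply Lemma 1(b) and Theorem 1. ∎

System (1) has $B=0$ and satisfies (ii) but not (i). So condition (I) cannot simply be dropped.

#### 2.6.2. Almost global stabilization

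On a compact manifold a single critical point is impossible, and one asks instead for a single local minimum. The next theorem requires no Lyapunov function as data.

**Theorem 3.** *Assume (I). Let $Q$ be compact, let $\mathcal Y$ be bracket generating, and let $V$ be Morse. Suppose that $q_*$ and all critical points of $V$ are fully coupled equilibria. Then the extension by $k(k+1)/2+2$ virtual degrees of freedom has a global design for which rest at $(q_*,0)$ is exponentially stable and attracts almost every state.*

*Proof.* Add two virtual coordinates $z$. Full coupling gave $m\geq k$, so now $m\geq k+2\geq3$. Put $p_*=(q_*,0)$ and $W=V+|z-z_0|^2$ with $z_0\neq0$. This function satisfies (6) with $\widehat g=M$, so it is admissible.

The fully coupled equilibria form a submanifold $\Gamma$ of codimension $k$. The bundle $\mathcal Y_0=\mathcal Y\cap T\Gamma$ has rank at least two. We shall change $W$ until $p_*$ is its only local minimum, keeping all critical points on $\Gamma$. Lemma 1(b) and Theorem 1 then finish the proof.

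*Step 1: lowering $W$ along $\Gamma$.* Let $O\subset\Gamma$ be open, and let $Z$ be a right inverse of $\omega$ near $O$. Put $U=Zf$. Assume that:

- $dW\circ Z=0$ on $O$;
- $df\circ Z$ is positive on $O$ for a fixed inner product, which we use to define $|f|$;
- $O$ contains at most one critical point $p$, and $UW\geq c_0|f|^2$ near $p$, with $c_0>0$.

Let $\theta\le0$ have compact support in $O$, with $W|_O+\theta$ Morse and with $\theta(p)<0$ if $p$ exists. Extend $\theta$ along a tubular projection whose fibers are tangent to $\operatorname{Im}Z$ on $O$. In the tube, set
$$W'=W+\theta\,\beta(|f|^2/\delta^2),$$
where $\beta(t)=e^{-t/(1-t)}$ for $t<1$ and $\beta(t)=0$ for $t\geq1$. We claim that, for small $\delta$, the function $W'$ is admissible and its critical points in the tube are those of $W|_O+\theta$, with the same indices.

Put $\sigma=|\theta\beta'|/\delta^2$. Since $\theta$ has one sign, $|d\theta|^2\le C|\theta|$. Together with $\beta\le|\beta'|$, this gives $\beta|d\theta|\le C\delta\sqrt\sigma$. Also $UW=O(|f|^2)$, $U\theta=O(|d\theta||f|^2)$ and $U|f|^2\geq c_1|f|^2$ with $c_1>0$. Therefore
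$$UW'\geq UW+\big(c_1\sigma/2-C\delta^2\big)|f|^2 .$$

Near $p$, and wherever $\sigma$ exceeds a large constant, $UW'$ is thus at least a positive multiple of $|f|^2$. At the remaining points $dW'=dW+O(\delta)$, while $|dW|_{\mathcal Y}|$ is bounded below, so $dW'|_{\mathcal Y}\ne0$. On $O$ we have $dW'\circ Z=0$, so a point of $O$ with $dW'|_{\mathcal Y}=0$ is critical. This proves (A1) and locates the critical points.

At these points $\theta<0$. Write $dW'\circ Z=\nu f$. The estimate above shows that $\nu$ is positive there, and differentiation gives $Z^TS=\nu\,df$. Hence the Hessian splits along $T\Gamma\oplus\operatorname{Im}Z$. Its second block is positive definite for small $\delta$, and $N_c=\nu^{-1}$. This proves the claim.

We use $\theta$ of the following kind. Let $\phi_1=W|_O$. Let $\phi_2$ be defined on a compact box in $O$, with $\phi_2>\phi_1$ on its boundary. Suppose that neither function has a critical point where they are equal. Put $\theta=-\varepsilon\chi((\phi_1-\phi_2)/\varepsilon)$, where $\chi(t)=\max(t,0)$ for $|t|\geq1$ and $\chi''>0$ on $(-1,1)$. Then $\phi_1+\theta$ is a smoothing of $\min(\phi_1,\phi_2)$.

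At a critical point in the transition zone, $d\phi_1$ and $d\phi_2$ point in opposite directions, and $\chi'$ is bounded away from $0$ and $1$. The Hessian is $O(1)-\varepsilon^{-1}\chi''(d\phi_1-d\phi_2)^2$, which has a negative eigenvalue. So no local minimum arises in this zone, even after a small perturbation there that makes the function Morse.

*Step 2: a minimum at $p_*$.* Since $z_0\neq0$, we have $dW|_{\mathcal Y_0}\neq0$ at $p_*$. Near any such point one can solve
$$\omega Z=I,\qquad df\,Z=I,\qquad dW\circ Z=0. \tag{21}$$
Apply Step 1 with a deep and steep quadratic well $\phi_2$ centered at $p_*$. Now $p_*$ is the strict global minimum, and no other local minimum has been created.

*Step 3: transporting a low value.* In a flow box free of critical points, let $\partial_t$ be a section of $\mathcal Y$, in coordinates $(t,x)$. Consider $W'(t,x)=W(\psi(t,x),x)$. Here $\psi_t>0$, $\psi(1,0)=0$, and $\psi=t$ outside a thin tube around a segment of the axis. This moves the value $W(0,0)$ to $(1,0)$.

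If $dW'|_{\mathcal Y}=0$ at $(t,x)$, then $W_t(\psi,x)=0$. It follows that the covector with the components of $dW(\psi,x)$ annihilates $\mathcal Y_{(t,x)}$. But the map
$$(t',t)\longmapsto dW(t',0)|_{\mathcal Y_{(t,0)}}\in\mathbb R^m$$
has a two-dimensional domain, and $m\geq3$. By Sard's theorem it has no zeros on the segment after a small linear function, cut off outside the box, is added to $W$. For a thin enough tube, $dW'|_{\mathcal Y}\neq0$ throughout the tube. So $W'$ is admissible, with the same critical points.

By Chow's theorem, any two noncritical points are joined by finitely many such segments. We can therefore make $W$ nearly as low as $W(p_*)$ at any prescribed noncritical point, without changing it near the critical points.

*Step 4: removing a local minimum $p\ne p_*$.* Choose an embedded arc in $\Gamma$ from a noncritical point $p'$ to $p$, avoiding the other critical points. By Step 3, arrange that $W(p')<W(p)$.

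Near $p$, Hadamard's lemma gives $f=\Lambda^TdW$ for a smooth matrix $\Lambda$. Put $Z=\Lambda(\omega\Lambda)^{-1}$. Then $dW\circ Z=\nu f$ with $\nu(p)=N_p^{-1}$. At $p$ we have $df\,Z=N_pH$, where $H=Z^TSZ\succ0$. This is positive for the inner product $H$.

On the rest of the arc, a small perturbation of $W$ makes $dW|_{\mathcal Y_0}$ nonzero, because $\operatorname{rank}\mathcal Y_0\geq2$. There we solve (21). Patching these choices of $Z$ gives the hypotheses of Step 1 near the whole arc.

Take a box in $\Gamma$ around the arc, with coordinates $(t,x)$, $0\le t\le2$, in which $p'=(0,0)$ and $p=(1,0)$. Let $\phi_2=h(t)+C|x|^2$, where
$$h'>0,\qquad W(p')<h(0),\qquad h(1)<W(p),$$
and $h(2)$ and $C$ are large. This function has no critical point, exceeds $W$ on the boundary, and is below $W$ at $p$. Step 1 removes $p$ and creates no local minimum.

There are finitely many local minima to remove, so the proof is complete. ∎

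### 2.7. Interacting Quadrotors

Consider $N$ rigid bodies of unit mass, with positions $x_i\in\mathbb R^3$ and attitudes $R_i\in SO(3)$. Each has three control torques and a thrust of either sign along $R_i\mathbf e_3$:
$$\ddot x_i=-\nabla_iV(x)+u_iR_i\mathbf e_3 .$$
The potential includes gravity and any interaction for which $\mathbf e_3\cdot\nabla_iV\geq g_0>0$. The degree of underactuation is $k=2N$. Energy shaping for a single vehicle of this type is studied in [18], where it is shown that the mass matrix must be changed.

The components of $\omega$ are $R_i\mathbf e_j\cdot\dot x_i$, $j=1,2$. On $\mathcal Y$ we have $\dot x_i=t_iR_i\mathbf e_3$, with arbitrary body angular velocities $\Omega_i$. The corresponding components of $B$ are $t_i(-\Omega_{i2},\Omega_{i1})$. So (I) holds. Every equilibrium is fully coupled, because tilting the $i$th body changes its two components of $f$ with rank two.

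Fix any target $x_*$, and put $\psi=\sqrt{1+|x-x_*|^2}$. The vector $\nabla_iV-g_0\nabla_i\psi$ has positive vertical component. Let $R_i^{\rm d}(x)$ be the smallest rotation taking $\mathbf e_3$ to its direction. With $\tilde R_i=(R_i^{\rm d})^TR_i$ and $D=\operatorname{diag}(1,2,3)$, set
$$W=\psi(x)+\sum_i\operatorname{tr}\big(D(I-\tilde R_i)\big).$$
This is a proper Morse function. Its critical points have $x=x_*$ and all $\tilde R_i$ diagonal, and exactly one is a local minimum.

If $dW|_{\mathcal Y}=0$, then all $\tilde R_i$ are diagonal. On that locus, $dW=d\psi$ and $f=g_0\,\omega(\nabla\psi)$. Hence $\eta\cdot f=g_0|\nabla\psi|^2>0$ on $\Sigma$.

In the coordinates $(x,\tilde R)$, the Hessian at a critical point is block diagonal, with first block $I$. So $S^{-1}\omega^T\eta$ is tangent to the same locus. Differentiating $f=g_0\,\omega(\nabla\psi)$ gives $N_c=g_0I$.

By Theorem 1, a smooth IDA-PBC law with $N(2N+1)$ virtual degrees of freedom brings the vehicles to hover at $x_*$ from almost every initial state. For one quadrotor, three virtual degrees of freedom suffice.

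## 3. Conclusions and Future Work

For systems satisfying (I), and controllers with virtual degrees of freedom, we have reduced global energy shaping to the stabilization of a first-order system, at any degree of underactuation. The virtual coordinates turn the matching PDEs into two scalar conservation laws, one for $V$ and one for $-V$. Convex integration solves these exactly.

Three limitations remain. Condition (I) requires at least two inputs, so the pendulum on a cart is not covered. We have not determined when the virtual degrees of freedom can be removed, or their least possible number. Finally, the construction may produce rapidly varying mass matrices and large forces. It would be useful to know which regions of attraction remain attainable under a bound on the inputs.
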